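# A SHORT PROOF OF THE MINIMAX RATE FOR OUTCOME-ONLY OFFLINE POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider offline policy learning when each episode is labeled only by its noisy total reward. Anonymous (2026) proved that the minimax regret over a tabular class with outcome coverage at most $C$ is $\Theta(\max\{\sigma,\sqrt H\}\sqrt{dC/n})$ in a non-clipped regime, for even horizons $H$ and $d\ge\log n$. We give a simpler, self-contained proof with no loss in the constants.

The upper bound comes from completing a square and needs no concentration inequality. Both terms of the lower bound come from one family of instances and one Gaussian comparison, with no covariance matrix to compute. The argument also covers odd horizons, removes the condition $d\ge\log n$, and shows that Markov loggers already force the worst-case rate.

## 1 INTRODUCTION

Suppose a log shows every decision made in an episode but reports a single score at the end. Its entries are pairs $(\tau_i,Y_i)$ with

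$$Y_i=\langle\phi(\tau_i),r\rangle+\xi_i,$$

where $\phi(\tau)$ marks the stage–state–action triples on the trajectory $\tau$ and $r$ is the unknown reward. How well can a policy be learned from such a log?

The main theorem of Anonymous (2026, Theorem 5.1, restated as Theorem E.10) answers this question. It makes three assertions: an explicit lower bound, an explicit guarantee for a projected pessimistic algorithm, and the resulting minimax rate. We reprove all three, and refer to that paper as the *source*.

**Contributions.**

- **An upper bound from second moments.** Pessimism with a squared-loss penalty has expected regret at most $(\sigma+\sqrt H)\sqrt{dC/n}$. This closes the logarithmic gap that the source leaves open for $d<\log n$. The same starting inequality gives the guarantee for the source's own algorithm (Theorem 3.1).
- **One lower bound for both terms.** We cut the horizon into independent blocks, each posing a keep-or-drop decision. A single inequality gives the $\sqrt H$ term with one block and the $\sigma$ term with $H$ blocks (Proposition 4.1, Theorem 4.2).

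**Relation to prior work.** From the source we retain the description of coverage by trajectory weights, the $\ell_1$ bound on their empirical imbalance, a reward-neutral state, and the idea of sharing one unknown sign across the horizon. We prove what we need of these directly. Penalized pessimism is an established method (Xie et al., 2021; Liu et al., 2024; Ren and Xie, 2026), and our blocks resemble the contextual-bandit instances of Rashidinejad et al. (2021). Table 1 lists what changes, and Appendix A credits the remaining tools.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Minimax upper bound | confidence set, sphere net, union bound, width | completion of a square |
| Hard instances | two XOR-type families with logging memory | one family with a Markov logger |
| Their coverage | diagonalization and blockwise pseudoinverses | variance of an independent sum |
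| Noise term | sign decoder, KL chain rule, Pinsker, Assouad | averaging over one sign at a time |
| Low-noise term | separate missing-exposure argument | the same calculation |

## 2 Model and Coverage Weights

An MDP has $S$ states, $A$ actions, horizon $H$, known stage-dependent dynamics, and reward $r\in[0,1]^d$, where $d=HSA$. The vector $\phi(\tau)\in\{0,1\}^d$ indicates the triples $(h,s_h,a_h)$, so $\|\phi\|^2=H$. Unmarked norms are Euclidean. A logger $\mu$, which may use the history within an episode, generates $n$ independent trajectories. The noises $\xi_i\sim N(0,\sigma^2)$, with $\sigma\ge0$, are independent of one another and of the trajectories.

A Markov policy $\pi$ has occupancy $d^\pi=\mathbb E_\pi\phi$, value $V^\pi=\langle d^\pi,r\rangle$, and regret $\mathrm{SubOpt}(\pi)=\max_{\pi'}V^{\pi'}-V^\pi\le H$. With $\Sigma=\mathbb E_\mu[\phi\phi^\top]$, its outcome coverage is

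$$\mathcal C_{\rm out}(\pi)=d^{\pi\top}\Sigma^\dagger d^\pi$$

if $d^\pi\in\operatorname{range}\Sigma$, and $+\infty$ otherwise.

The class $\mathfrak M_H(d,C,\sigma)$ consists of the instances with these parameters in which some optimal policy has $\mathcal C_{\rm out}\le C$. Its minimax regret, over possibly randomized learners, is

$$\mathfrak R_{n,H}(d,C,\sigma)=\inf_{\hat\pi}\ \sup_{\mathfrak M_H(d,C,\sigma)}\mathbb E\,\mathrm{SubOpt}(\hat\pi).$$

Coverage enters our proof only through the following fact, which is part of the source's Proposition 2.1.

**Lemma 2.1** (Coverage as a second moment). *With $\min\varnothing=+\infty$,*

$$\mathcal C_{\rm out}(\pi)=\min\big\{\mathbb E_\mu[g(\tau)^2]:\ \mathbb E_\mu[g(\tau)\phi(\tau)]=d^\pi\big\}.$$

*Proof.* If $\Sigma v=0$, then $\langle\phi,v\rangle=0$ almost surely. So the existence of a feasible $g$ forces $d^\pi\perp\ker\Sigma$, that is, $d^\pi\in\operatorname{range}\Sigma$. Conversely, if $d^\pi\in\operatorname{range}\Sigma$, then $g_0=\phi^\top\Sigma^\dagger d^\pi$ is feasible. Every feasible $g$, including $g_0$, satisfies $\mathbb E[gg_0]=\mathcal C_{\rm out}(\pi)$. Hence $\mathbb Eg^2=\mathcal C_{\rm out}(\pi)+\mathbb E(g-g_0)^2$. □

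## 3 Pessimism by Completing a Square

Stack the features as the rows of $\Phi\in\mathbb R^{n\times d}$, so that $Y=\Phi r+\xi$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}\Phi$, and let $k\le d$ be its rank. Given a penalty $J$, choose a Markov policy

$$\hat\pi\in\arg\max_\pi\ \min_{u\in[0,1]^d}\big\{\langle d^\pi,u\rangle+J(u)\big\}.\tag{1}$$

**The penalized rule.** For $\sigma>0$, take

$$J(u)=\lambda\|Y-\Phi u\|^2,\qquad \lambda=\frac1{2\sigma}\sqrt{\frac C{dn}}.$$

**The constrained rule.** Take $J(u)=0$ if $\|\Pi(Y-\Phi u)\|\le\gamma$ and $J(u)=+\infty$ otherwise, where

$$\gamma=2\sigma\sqrt{2(k\log5+\log n)}.$$

If no $u$ is feasible, any policy may be returned. This is the source's Algorithm 2 with $\delta=1/n$.

At $\sigma=0$ we define the penalized rule to be the constrained rule. The extrema in (1) exist by compactness.

**Theorem 3.1** (Expected regret). *On every instance of $\mathfrak M_H(d,C,\sigma)$, the penalized rule satisfies*

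$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le(\sigma+\sqrt H)\sqrt{\frac{dC}n},\tag{2}$$

*and the constrained rule satisfies*

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\Big[4\sigma\sqrt{2(d\log5+\log n)}+\sqrt{dH}\Big]\sqrt{\frac Cn}+\frac Hn.\tag{3}$$

**Proof idea.** Lemma 2.1 writes the optimal occupancy as a weighted average of the logged features plus a centered error. That error costs $\sqrt{dHC/n}$. For the penalized rule, what remains is a concave quadratic in $\Phi(r-u)$, whose maximum has mean at most $\sigma\sqrt{dC/n}$. Appendix B gives the full proof.

## 4 One Hard Family and the Minimax Rate

Fix an integer $M\ge1$ and $C\ge2$, and write $c=C-1$. The states are $0,1,\dots,M$ and the actions are $0,1$, so $d=2H(M+1)$. Cut the horizon into $B$ blocks of integer length $\ell=H/B$. Choose

$$0<t\le\min\{B,c\},\qquad 0<\Delta\le\ell/2,\tag{4}$$

and set $m=t/(BM)$ and $\varepsilon=t/(t+c)\le1/2$. Each sign array $\theta\in\{\pm1\}^{B\times M}$ defines an instance.

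- **Dynamics.** Each block starts in a fresh state drawn from $\rho$, independently of the past. Here $\rho(j)=m$ for $j\ge1$ and $\rho(0)=1-t/B$. Within a block, $s_{h+1}=a_hs_h$.
- **Rewards.** For $h$ in block $b$ and $j\ge1$, let $r(h,j,1)=\frac12+\theta_{bj}\Delta/\ell$. All other rewards equal $\frac12$.
- **Logger.** In state $0$ it plays $0$. In a state $j\ge1$ it plays $1$ with probability $\varepsilon$ at the first step of a block, and with probability one at later steps.

A nonzero state can be read as an offer, which action $1$ keeps and action $0$ drops. An episode contains $t$ offers on average, and keeping one for a whole block gains or loses $\Delta$. The logger is Markov, and only the rewards depend on $\theta$.

**Proposition 4.1** (Regret on the block family). *These instances belong to $\mathfrak M_H(d,C,\sigma)$. For uniformly random $\theta$, every learner satisfies*

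$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ \ge\ \frac{t\Delta}2\Big(1-\min\Big\{\nu,\ \frac{\Delta\sqrt\nu}\sigma\Big\}\Big),\qquad \nu=\frac{nt^2}{BMc}.\tag{5}$$

*A fraction with denominator $\sigma=0$ is read as $+\infty$.*

**Proof idea.** The blocks are independent and each adds at most $c/B$ to the coverage. A given sign affects at most $\nu$ episodes on average, and shifts each of their outcomes by $\pm\Delta$. It is hard to guess if there are few such episodes or if the shift is small. Appendix C gives the full proof.

**Theorem 4.2** (Minimax rate for every horizon). *Let $H,M,n\ge1$, $\sigma\ge0$, $C\ge2$, $c=C-1$ and $d=2H(M+1)$. Assume*

$$Mc\le n,\qquad \sigma\sqrt{\frac{HMc}{2n}}\le\min\{H,c\}.\tag{6}$$

*Then*

$$\frac1{16\sqrt2}\max\{\sigma,\sqrt H\}\sqrt{\frac{d(C-1)}n}\ \le\ \mathfrak R_{n,H}(d,C,\sigma)\ \le\ (\sigma+\sqrt H)\sqrt{\frac{dC}n}.$$

*In particular, $\mathfrak R_{n,H}(d,C,\sigma)$ lies between $1/32$ and $2$ times $\max\{\sigma,\sqrt H\}\sqrt{dC/n}$. The same bounds hold if only Markov loggers are allowed.*

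*Proof.* The upper bound is (2). For the lower bound, put $\alpha=\sqrt{HMc/n}$ and apply (5) twice.

*One block.* Take $B=1$, $t=\sqrt{Mc/(2n)}$ and $\Delta=H/2$. Then $t\le1\le c$, so (4) holds. Here $\nu=1/2$, and the regret is at least
$$\frac{t\Delta}4=\frac{\sqrt H\,\alpha}{8\sqrt2}.$$

*$H$ blocks, for $\sigma>0$.* Take $B=H$, $t=\min\{H,c\}$ and $\Delta=\sigma\alpha/(3t)$. By (6), $\Delta\le\sqrt2/3<1/2$, so (4) holds. Here $\sqrt\nu=t/\alpha$, so $\Delta\sqrt\nu/\sigma=1/3$, and the regret is at least
$$\frac{t\Delta}3=\frac{\sigma\alpha}9\ge\frac{\sigma\alpha}{8\sqrt2}.$$

Since $d\le4HM$, we have $\alpha\ge\frac12\sqrt{dc/n}$, which gives the lower bound. The constant $1/32$ follows from $c\ge C/2$. □

**Recovering the source's statement.** The source assumes $H=2K$, $\sqrt{Mc/n}\le\min\{1,c\}$ and $\sigma\sqrt{KMc/n}\le\min\{K,c\}$. These conditions imply (6). Theorem 4.2 therefore gives its lower bound and its rate, and (3) is its guarantee for Algorithm 2.

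## 5 Discussion and Limitations

The two terms of the rate correspond to the two extreme block lengths. Long blocks put a large reward on each of a few signs, which stay hidden because they are rarely logged. Short blocks create many signs, which stay hidden in the noise. Neither case needs a logger with memory.

**Limitations.** The penalized rule uses the class parameter $C$, as a minimax learner may. For the constrained rule, which does not know $C$, we do not remove the $\log n$ term. The source's hard instances also have per-step concentrability $2$. That property is not part of its minimax theorem, and our instances need not have it. We do not address the clipped regime or the source's separate results on identification and logging memory.

## A Related Work

**Pessimism and balancing.** Li et al. (2022) obtain minimax rates, up to logarithms, for offline linear contextual bandits with a fixed design. Ren and Xie (2026) use a trajectory-level squared-loss penalty under state–action coverage. Bounding imbalance through population weights is familiar from minimax linear estimation (Hirshberg and Wager, 2021). Our completion of the square is the usual offset-complexity calculation for linear classes (Liang et al., 2015).

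**Lower-bound tools.** Averaging over one sign at a time is Assouad's method (Yu, 1997). Letting an early action fix the later states, so that a reward gap accumulates, is standard in MDP lower bounds (e.g., Jin et al., 2021). The weight $1+\sum_b(L_b-1)$ in Appendix C is that of the slate estimator of Swaminathan et al. (2017) under product logging. Its second moment gives the independent case of the marginal-$\chi^2$ bound of Yuan et al. (2025). None of these results is assumed below.

## B Upper Bounds

*Proof of Theorem 3.1.*

*Step 1: a regret inequality for both rules.* Let $\pi^\star$ be optimal with $\mathcal C_{\rm out}(\pi^\star)\le C$, and write $d^\star=d^{\pi^\star}$. Lemma 2.1 supplies $g$ with $\mathbb E_\mu[g\phi]=d^\star$ and $\mathbb E_\mu g^2\le C$. Define

$$w=\tfrac1n\big(g(\tau_1),\dots,g(\tau_n)\big),\qquad z=d^\star-\Phi^\top w.$$

The vector $\Phi^\top w$ averages $n$ independent copies of $g\phi$, which has mean $d^\star$ and $\mathbb E\|g\phi\|^2\le HC$. Hence

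$$\mathbb E\|w\|^2\le\frac Cn,\qquad \mathbb E\|z\|_1\le\sqrt{d\,\mathbb E\|z\|^2}\le\sqrt{\frac{dHC}n}.\tag{7}$$

Suppose $J(r)<\infty$. Let $u$ attain the inner minimum in (1) for $\pi^\star$, and set $v=\Phi(r-u)$. Then $\Pi v=v$ and $Y-\Phi u=\xi+v$. By (1),

$$V^{\hat\pi}+J(r)\ \ge\ \min_{u'}\big\{\langle d^{\hat\pi},u'\rangle+J(u')\big\}\ \ge\ \langle d^\star,u\rangle+J(u).$$

Since $\langle d^\star,r-u\rangle=\langle z,r-u\rangle+\langle w,v\rangle$ and $\|r-u\|_\infty\le1$, we obtain

$$\mathrm{SubOpt}(\hat\pi)\le\|z\|_1+\langle w,v\rangle+J(r)-J(u).\tag{8}$$

If $\sigma=0$, then $J(r)=J(u)=0$ and $v=0$, so (7) and (8) prove both claims. Assume from now on that $\sigma>0$.

*Step 2: the penalized rule.* Completing the square gives

$$\langle w,v\rangle+J(r)-J(u)=\langle w-2\lambda\Pi\xi,\,v\rangle-\lambda\|v\|^2\le\frac{\|w-2\lambda\Pi\xi\|^2}{4\lambda}.$$

Given the trajectories, $w$ is fixed, while $\Pi\xi$ has mean zero and mean squared norm $\sigma^2k$. The right side therefore has expectation at most

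$$\frac C{4\lambda n}+\lambda\sigma^2d=\sigma\sqrt{\frac{dC}n}.$$

With (7) and (8), this proves (2), which is all that the minimax rate needs.

*Step 3: the constrained rule.* On the event $\|\Pi\xi\|\le\gamma$, we have $J(r)=J(u)=0$ and $\|v\|\le\|\Pi(\xi+v)\|+\|\Pi\xi\|\le2\gamma$. By (8), the regret on this event is at most $\|z\|_1+2\gamma\|w\|$.

Given the trajectories, $\|\Pi\xi\|^2/\sigma^2$ is a $\chi^2_k$ variable, and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. By Markov's inequality, the event fails with conditional probability at most

$$2^{k/2}e^{-\gamma^2/(4\sigma^2)}=2^{k/2}\,5^{-2k}\,n^{-2}\le1/n.$$

Failure costs at most $H$. Taking expectations and using $k\le d$ and (7) proves (3). □

**Remark B.1** (Subgaussian noise). Both bounds extend to noises that, given the trajectories, are independent, centered and $\sigma$-subgaussian. Step 2 uses only their means and variances. For Step 3, follow Hsu et al. (2012) and introduce an independent $G\sim N(0,I_n)$. Given the trajectories,

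$$\mathbb Ee^{\|\Pi\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\langle\Pi G,\xi\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|\Pi G\|^2/4}=2^{k/2}.$$

## C Lower Bound

*Proof of Proposition 4.1.* By (4), $\rho$ is a probability distribution and the rewards lie in $[0,1]$.

*Step 1: regret is a sum over signs.* For a policy $\pi$, a block $b$ and a state $j\ge1$, put

$$x_{bj}(\pi)=\frac1{\ell m}\sum_{h\in\text{block }b}d^\pi(h,j,1).$$

State $j$ can occur in a block only if it is drawn at the start, which has probability $m$. So $x_{bj}\in[0,1]$. The value is $V^\pi=H/2+m\Delta\sum_{b,j}\theta_{bj}x_{bj}(\pi)$.

Let $\pi_\theta$ play $1$ in block $b$ exactly at the states $j\ge1$ with $\theta_{bj}=1$. It has $x_{bj}=\mathbf 1\{\theta_{bj}=1\}$, so it is optimal, and

$$\mathrm{SubOpt}(\pi)=m\Delta\sum_{b,j}\big|x_{bj}(\pi)-\mathbf 1\{\theta_{bj}=1\}\big|.\tag{9}$$

*Step 2: coverage.* Let $\omega_b$ be the first state–action pair of block $b$. Under either $\mu$ or $\pi_\theta$, these pairs are independent. They also determine the trajectory in the same way under both: $(j,1)$ is repeated throughout its block, and $(s,0)$ is followed by copies of $(0,0)$. Thus $\phi=\sum_bf_b(\omega_b)$, with the same functions $f_b$ under both laws.

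Let $L_b$ be the likelihood ratio of $\omega_b$ under $\pi_\theta$ relative to $\mu$. At the start of a block, the logger takes the action of $\pi_\theta$ with probability one in state $0$, and with probability at least $\min\{\varepsilon,1-\varepsilon\}=\varepsilon$ in every other state. Hence

$$\mathbb E_\mu L_b=1,\qquad \mathbb E_\mu L_b^2\le1-\frac tB+\frac t{B\varepsilon}=1+\frac cB.$$

Set $g=1+\sum_b(L_b-1)$. The terms $L_b-1$ are independent and centered, so

$$\mathbb E_\mu[g\phi]=\sum_b\mathbb E_\mu[L_bf_b(\omega_b)]=d^{\pi_\theta},\qquad \mathbb E_\mu g^2=1+\sum_b\operatorname{Var}_\mu L_b\le1+c=C.$$

By Lemma 2.1, the instance belongs to $\mathfrak M_H(d,C,\sigma)$.

*Step 3: guessing one sign.* Draw $\theta$ uniformly and fix $(b,j)$. Let $N$ count the logged episodes with $\omega_b=(j,1)$. Then $\mathbb EN=nm\varepsilon\le\nu$.

Condition on all trajectories, all other signs, and the learner's random seed. These are independent of $(\theta_{bj},\xi)$. Thus $\theta_{bj}$ is still uniform, and its two values make $Y$ Gaussian with covariance $\sigma^2I$ and means at distance $2\Delta\sqrt N$. With $Z$ standard normal, the total variation distance between these two laws is

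$$T=\mathbb P_Z\big(\sigma|Z|<\Delta\sqrt N\big)\le\min\Big\{N,\ \frac{\Delta\sqrt N}\sigma\Big\}.$$

The first bound holds because $T\le\mathbf 1\{N\ge1\}$. The second holds because the density of $Z$ is below $1/2$.

Write $x=x_{bj}(\hat\pi)\in[0,1]$, and let $\mathbb E_\pm$ denote expectation under the two laws. The $(b,j)$ summand of (9) has conditional mean

$$\tfrac12\mathbb E_+[1-x]+\tfrac12\mathbb E_-[x]\ \ge\ \tfrac12(1-T).$$

Since $\mathbb E\sqrt N\le\sqrt\nu$, we have $\mathbb ET\le\min\{\nu,\Delta\sqrt\nu/\sigma\}$. Summing over the $BM$ signs and using $BMm=t$ proves (5). □
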